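# Severe Covariance Tapering Without Loss of Efficiency: The Jointly Maximized Two-Taper Likelihood for Matérn Fields

Claude

*Autonomous unpublished manuscript*

The two-taper likelihood of Kaufman, Schervish, and Nychka uses only sparse covariance matrices and has unbiased estimating equations. We study it under fixed domain asymptotics with a rapidly shrinking taper range. The model is a mean-0 Gaussian field with Matérn covariance of known smoothness, observed without error in a bounded convex region. For $n$ independent uniform locations in the plane and a suitably smooth taper, we prove that of order $(\log n)^7$ nonzero entries per row suffice for full asymptotic efficiency in the consistently estimable parameter. The estimator maximizes over both the variance and the range parameter, with the search interval widened until the maximum is interior. Estimating the range is essential. If it is held fixed, even at its true value, the same tapered likelihood gives a logarithmic rate of convergence and a non-Gaussian limit. For sampling densities bounded away from 0 and infinity, in up to three dimensions, $n^\alpha$ entries per row suffice for any $\alpha\in(1/4,1/2]$. In these settings the robust information criterion gives asymptotically exact confidence intervals. In the uniform planar case an equally efficient estimator can be computed in nearly linear time.

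KEY WORDS: Estimating equation; Fixed domain asymptotics; Gaussian process; Microergodic parameter; Screening effect.

## 1. INTRODUCTION

Covariance tapering eases likelihood calculations for large spatial data sets by setting most entries of the covariance matrix to 0. This article asks how few entries can be kept without losing statistical efficiency. Kaufman, Schervish, and Nychka (2008) proposed tapering both the model and the sample covariance matrix. In their simulations the resulting two-taper estimator stayed close to the maximum likelihood estimator (MLE), even with a taper range well below the correlation range. Their theory does not account for this. It holds the range parameter fixed, and it rests on an eigenvalue condition that they verified only for growing sampling regions.

Let $Z$ be a mean-0 Gaussian process on $\Re^d$, $d\le3$, with Matérn covariance of variance $\sigma^2$, range $\rho$, and known smoothness $\nu>0$. We observe the vector $\mathbf Z$ of its values at distinct locations $s_1,\dots,s_n$ in a bounded open convex set $D$. Put $c=\sigma^2/\rho^{2\nu}$ and $u=\rho^{2\nu}$. The spectral density is $cf_u$, where
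$$f_u(\omega)=C_{\nu,d}\,(u^{-1/\nu}+|\omega|^2)^{-\nu-d/2},\qquad \int f_u=u.$$
The covariance matrix of $\mathbf Z$ is written $cK_u$, and the true parameters are $c_0$ and $u_0$.

With $D$ fixed, $c$ can be estimated consistently but $u$ cannot (Zhang 2004). Our benchmark is the MLE with the range known,
$$\tilde c=Q_0/n,\qquad Q_0=\mathbf Z'K_{u_0}^{-1}\mathbf Z\sim c_0\chi^2_n,$$
which attains the information bound $2c_0^2/n$. The exact MLE has the same limit distribution when the range is fixed incorrectly or estimated over a compact interval (Kaufman and Shaby 2013; see Castruccio 2026 for a general theory).

The published fixed domain distribution theory for tapering concerns the one-taper approximation, which tapers only the model covariance. Du, Zhang, and Mandrekar (2009) proved its efficiency on the line for a fixed taper. Wang and Loh (2011) treated $d\le3$ and let the taper range shrink as a sufficiently small power of $n$. Shaby and Ruppert (2012) proved asymptotic normality of the two-taper estimator on increasing domains. Numerical comparisons have been discouraging. Stein (2013) found that independent blocks often outperform tapering. Kang, Schäfer, Guinness, and Katzfuss (2024) found the same for Vecchia's approximation, and they proved it accurate with polylogarithmic conditioning sets for certain fields conditioned to vanish on the boundary.

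We show that for uniform designs on the line and in the plane, the unmodified two-taper likelihood is efficient with polylogarithmically many entries per row. This holds for every $\nu$, given a smooth enough taper, but only if the range is estimated. The closest precedent is the work of Bachoc, Bevilacqua, and Velandia (2019) on pairwise likelihood for the exponential covariance on the line. Using the Markov property, they showed that a sufficiently free range parameter can compensate for fluctuations that otherwise destroy consistency.

## 2. THE TWO-TAPER APPROXIMATION

Let $\phi$ be a continuous isotropic correlation function that vanishes at distances of 1 or more. Let $T_{il}=\phi(|s_i-s_l|/\gamma)$, where $\gamma=\gamma_n$ is the taper range. We take $\gamma_n$ bounded and choose the unit of length so that $\gamma_n\le1/e$. With $\circ$ denoting the Schur product, define
$$M=K_u\circ T,\qquad A=M^{-1}\circ T,\qquad Q(u)=\mathbf Z'A\mathbf Z.$$
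The two-taper approximation is
$$l_{2tapers}(c,u)=-\frac n2\log c-\frac12\log|M|-\frac{Q(u)}{2c}.\tag{1}$$
For given $u$ it is maximized by $\hat c(u)=Q(u)/n$.

To define the *joint estimator*, maximize (1) over $c>0$ and $u\in[2^{-j},2^j]$ for $j=1,2,\dots$. Stop at the first $j$ for which a maximizing $u$ is interior, and call this value $\hat u$. (Set $\hat u=1$ if there is no such $j$.) Put $\hat c=\hat c(\hat u)$ and $\hat\sigma^2=\hat c\hat u$.

Throughout we assume that the spectral density $t(\xi)$ of $\phi$ lies between positive multiples of $e^{-W(|\xi|)}$, where $W$ has one of two forms:

- **(P)** $W(x)=(2\kappa+d)\log(1+x)$, with $\kappa>\nu+d/2$.
- **(S)** $W(x)=x^\beta$, with $0<\beta<1$.

The Wendland function $\phi_{d,k}$ is of type (P), with $\kappa=k+1/2$, when $k>\nu+(d-1)/2$ (Wendland 1998). Appendix A constructs a taper of type (S) for every $\beta$.

The taper dominates the Matérn spectrum up to a frequency of order $\lambda$, where
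$$\lambda=\gamma^{-\kappa/(\kappa-\nu)}\ \text{ under (P)},\qquad \lambda=\gamma^{-1}\{\log(1/\gamma)\}^{1/\beta}\ \text{ under (S)}.$$
Thus $N=\lambda^d$ measures the number of degrees of freedom that tapering distorts.

## 3. ASYMPTOTIC RESULTS

Below, $U$ is any compact interval in $(0,\infty)$, and a dot denotes differentiation in $u$. The proofs are collected in Appendix B.

### 3.1 Mild Tapering

When $N$ is small relative to $\sqrt n$, neither the locations nor the treatment of the range matters.

**Theorem 1.** For arbitrary distinct locations in $D$, if $N=o(n)$, then
$$E\sup_{u\in U}|\hat c(u)-\tilde c|^2=O(N^2/n^2)+o(1/n).$$
If $N=o(\sqrt n)$, in particular if $\gamma$ is fixed, then for any possibly data-dependent $u_n\in U$, we have $\hat c(u_n)\to c_0$ almost surely and $\sqrt n\{\hat c(u_n)-c_0\}\to\mathcal N(0,2c_0^2)$ in distribution.

This removes the eigenvalue condition of Kaufman et al. (2008, cor. 1) for our tapers. It still requires more than $\sqrt n$ entries per row.

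### 3.2 Severe Tapering

The locations may now be random, independently of $Z$. We require the following.

**(C1)** There are constants $h=h_n$ and $C_0$ such that, with probability tending to 1, every point of $D$ is within $h$ of a location and no two locations are closer than $n^{-C_0}$.

Independent locations with a density bounded away from 0 and infinity satisfy (C1) with $h$ of order $(\log n/n)^{1/d}$.

We call a design *uniform* in either of two cases. In the first, the locations are independent and uniform on $D$. In the second, $D$ is a cube divided into $n$ congruent cubic cells, with one location per cell. The displacements from the cell centers are iid and confined to a concentric cube of fixed smaller relative size. This includes the regular grid.

Fix $q\in(0,2\nu+d]$, with $q<2(\kappa-\nu)-d$ under (P). Define
$$\epsilon_n=\begin{cases}\gamma\log n+(\gamma\log n)^{d/2}&\text{for uniform designs,}\\ \gamma\log n+\gamma^{d/2}+(\lambda h)^q&\text{for other designs.}\end{cases}$$

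**(C2)** $\lambda h\to0$, $\ \liminf N/\sqrt n>0$, and $N\epsilon_n=o(\sqrt n)$.

The error caused by tapering turns out to be governed by a single random variable, the spatial mean square
$$V=\frac1{|D|}\int_D Z(s)^2\,ds.$$

**Theorem 2.** Assume (C1) and (C2). Let $a(u)=\mathbf 1'A\mathbf 1$, and define $R$ by
$$Q(u)=Q_0+a(u)(V-c_0u)+R(u).\tag{2}$$
Then $\sup_U(|R|+|\dot R|)=o_p(\sqrt n)$. With probability tending to 1, both $a$ and $-\dot a$ lie between positive constant multiples of $N$ throughout $U$.

The middle term of (2) has mean 0 at $u=u_0$, as unbiasedness requires. But $V$ does not concentrate on a fixed domain, so this term is of order $N$.

**Corollary 1.** Assume (C1), (C2), and $N/\sqrt n\to\infty$. For every fixed $u$, including $u_0$,
$$\frac n{a(u)}\{\hat c(u)-c_0\}\to V-c_0u\qquad\text{and}\qquad\sqrt n\,|\hat c(u)-c_0|\to\infty$$
in probability.

Our main result is that joint maximization removes this term.

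**Theorem 3.** Under (C1) and (C2), the joint estimator satisfies $\sqrt n(\hat c-\tilde c)\to0$ in probability. Consequently,
$$\sqrt n(\hat c-c_0)\to\mathcal N(0,2c_0^2)\quad\text{in distribution}.$$
Moreover, $\hat\sigma^2\to V$ and $\hat u\to V/c_0$ in probability.

### 3.3 Examples

Let $m=n\gamma^d$. For the designs described above, this is the order of the number of nonzero entries per row. Suppose that (C1) holds with $h$ of order $(\log n/n)^{1/d}$, and that $1\le m\le\sqrt n$.

Write $N=Ln/m$. Then $L$ is of order $(\log n)^{d/\beta}$ under (S), and $L=(n/m)^{\nu/(\kappa-\nu)}$ under (P). In both cases $N/\sqrt n\to\infty$. For a uniform design with $d\le2$, (C2) reduces to $m/\{L^2(\log n)^d\}\to\infty$. For general designs under (S), up to logarithmic factors, $N(\lambda h)^{2\nu+d}$ is $nm^{-2-2\nu/d}$ and $N\gamma$ is $(n/m)^{1-1/d}$. These calculations give Table 1.

*Table 1. Theorem 3 and Corollary 1 both apply when $m$ lies between the value shown and $\sqrt n$*

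| Design | $d$ | Taper | $m$ |
|---|---|---|---|
| Uniform | 1 | (S), $\beta>4/5$ | $(\log n)^4$ |
| Uniform | 2 | (S), $\beta>4/5$ | $(\log n)^7$ |
| Uniform | 1, 2 | (P) | $n^\alpha$, $\alpha>2\nu/(\kappa+\nu)$ |
| General | 1, 2 | (S) | $n^\alpha$, $\alpha>d/\{4(d+\nu)\}$ |
| General | 3 | (S) | $n^\alpha$, $\alpha>1/4$ |

In the second row, with $m=(\log n)^7$, the error in estimating $c$ is of order $(\log n)^{2/\beta-7}$ if the true range is supplied. It is of order $n^{-1/2}$ if the range is estimated. The third row shows that Wendland tapers of high enough degree achieve any positive exponent.

## 4. SAMPLING VARIABILITY AND COMPUTATION

Let $\mathbf G$ be the gradient of (1), and let $\mathbf H$ be the negative of its expected Hessian. Kaufman et al. (2008) suggested estimating sampling variances from the inverse robust information $\mathbf H^{-1}E(\mathbf G\mathbf G')\mathbf H^{-1}$ (Heyde 1997), while noting that the usual justification is unavailable on a fixed domain. Let $v(c,u)$ be the diagonal entry for $c$, with expectations taken under $(c,u)$ given the locations.

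**Theorem 4.** Under (C1) and (C2), $n\,v(\hat c,\hat u)\to2c_0^2$ in probability. Hence $(\hat c-c_0)/v(\hat c,\hat u)^{1/2}\to\mathcal N(0,1)$ in distribution.

The need to invert $M$ has been regarded as a serious drawback of the two-taper method (Furrer, Bachoc, and Du 2016). The next lemma shows that the required entries of the inverse are determined locally.

**Lemma 1.** There is a constant $C$, depending only on $\phi$ and $d$, such that for every finite set of distinct locations in $\Re^d$,
$$|(M^{-1})_{il}|\le2\{(M^{-1})_{ii}(M^{-1})_{ll}\}^{1/2}\exp\{-|s_i-s_l|/(C\gamma)\}.$$

The proof adapts the exponential weighting method of Combes and Thomas (1973). Unlike the bound for band matrices of Demko, Moss, and Smith (1984), the rate does not involve the condition number, which diverges here.

**Theorem 5.** Assume (C1) and (C2). Let $\bar m$ be the largest number of locations within $C_2\gamma\log n$ of a location, for a sufficiently large constant $C_2$. Estimators satisfying the conclusions of Theorem 3 can be computed with $O_p(n\bar m^3\log n)$ arithmetic operations and evaluations of the tapered covariance and its derivative.

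At the tabulated values in the first two rows of Table 1, this cost is $n$ times a power of $\log n$.

## 5. DISCUSSION

Expansion (2) says that tapering diverts about $N$ degrees of freedom to comparing the level of $Z^2$ with the model variance. All of these comparisons involve the same realization, so their errors do not average out. Estimating the range frees the model variance to match $V$, and the remaining degrees of freedom then estimate $c$ efficiently. The limit $V$ is a weighted sum of chi-squared variables. This is in keeping with the simulations of Kaufman et al. (2008), in which the estimates of $\sigma^2$ and $\rho$ were skewed and the variance estimates were most accurate for $c$.

The results have several limitations. They are first-order asymptotic statements, so they do not contradict the finite-sample comparisons cited in Section 1. The planar simulations of Kaufman et al. used $\nu=1/2$ and $\phi_{2,1}$, which is the boundary case excluded from (P). We have not shown that the exponents in Table 1 are necessary, or that $\hat u$ maximizes the profile of (1) over all of $(0,\infty)$. An unknown mean, unknown smoothness, and measurement error are not treated.

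## APPENDIX A: SPECTRAL PROPERTIES OF THE SCHUR PRODUCT

We write $\psi(x)=\int\hat\psi(\omega)e^{i\omega\cdot x}d\omega$, $e_\omega(x)=e^{i\omega\cdot x}$, and $t_\gamma(\omega)=\gamma^dt(\gamma\omega)$. In matrix expressions a function stands for its vector of values at the locations. Inequalities between matrices or forms refer to the positive semidefinite order.

**Spectral matrices.** For integrable $p$, put $[p]=\int p(\omega)e_\omega e_\omega^*\,d\omega$. Then $K_u=[f_u]$ and $[p]\circ T=[p*t_\gamma]$. If $p>0$, the Cauchy–Schwarz inequality gives $|z^*\psi|^2\le z^*[p]z\int|\hat\psi|^2/p$ for every vector $z$. Therefore
$$\psi^*[p]^{-1}\psi\le\int|\hat\psi|^2/p.\tag{A.1}$$

**Tapering as averaging.** With $E_\eta=\operatorname{diag}(e_\eta)$,
$$X\circ T=\int t_\gamma(\eta)E_\eta^*XE_\eta\,d\eta.\tag{A.2}$$
Thus tapering preserves order, and $\operatorname{tr}\{(X\circ T)Y\}=\operatorname{tr}\{X(Y\circ T)\}$. Convexity of the matrix inverse gives the known inequality (see Ando 1979)
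$$X^{-1}\circ T\ge(X\circ T)^{-1},\qquad X>0.\tag{A.3}$$

**Quadratic forms.** Let $F(\psi_1,\psi_2)$ be the integral of $\overline{\psi_1(x)}\psi_2(y)$ against a finite symmetric signed measure. Examples are $\psi_1^*A\psi_2$ and $V(\psi_1,\psi_2)=|D|^{-1}\int_D\bar\psi_1\psi_2$. If $Z$ has spectral density $f$, then
$$EF(Z,Z)=\int F(e_\omega,e_\omega)f(\omega)\,d\omega,\qquad \operatorname{var}F(Z,Z)=2\iint|F(e_\omega,e_\eta)|^2f(\omega)f(\eta)\,d\omega\,d\eta.\tag{A.4}$$

**Cutoffs.** Fix $0<\beta_1<\beta_2<1$, with $\beta_1>\beta$ under (S). Let $\chi_0$ be the infinite convolution of the uniform densities on centered balls whose radii are proportional to $j^{-1/\beta_2}$ and sum to $1/2$ (cf. Hörmander 1983, sec. 1.3). For large $|y|$, of order $|y|^{\beta_2}$ of the factors in its characteristic function are smaller than $1/2$. Hence
$$|\hat\chi_0(y+\zeta)|\le C\exp(-|y|^{\beta_1})\tag{A.5}$$
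for real $y$, uniformly over complex $\zeta$ in any bounded set. A *cutoff* is the convolution of $\chi_0$ with the indicator of a bounded set. Every cutoff also satisfies (A.5).

By the subadditivity of $x^\beta$, the convolution of $\hat\chi_0^2$ with $\exp(-|\cdot|^\beta)$ is comparable to $\exp(-|\cdot|^\beta)$. Its inverse transform is isotropic and vanishes outside the unit ball. After normalization it is a taper of type (S).

## APPENDIX B: PROOFS

By scaling, take $c_0=1$. Enlarge $U$ so that it has positive length and contains $u_0$. The symbols $\lesssim$ and $\asymp$ hide constants that are free of $n$, $\gamma$, the locations, and $u,u_0\in U$. Until the proof of Theorem 2, the locations are held fixed. Put
$$\mu=2\nu+d,\quad f=f_{u_0},\quad g=f_u*t_\gamma,\quad \bar g=g*t_\gamma,\quad \Omega=\{|\omega|\le1/\gamma\},$$
so that $M=[g]$ and $M\circ T=[\bar g]$. Direct calculation gives
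$$f_u\asymp(1+|\omega|)^{-\mu},\qquad\dot f_u\asymp(1+|\omega|)^{-\mu-2},\qquad|\ddot f_u|\lesssim\dot f_u.$$
Let $\alpha_0=2(\kappa-\nu)$ under (P) and $\alpha_0=\mu+d+1$ under (S). In both cases $\alpha_0>d+q$.

### Preliminary Bounds

**Lemma B.1.**

(a) For $p\in\{t_\gamma,g,\bar g\}$, $p(\omega+\eta)\lesssim e^{W(\gamma|\eta|)}p(\omega)$. Each $p$ is entire, and $|p(\omega+\zeta)-p(\omega)|\lesssim\gamma|\zeta|p(\omega)$ for complex $\zeta$ with $\gamma|\zeta|\le1$. These constants depend only on $\phi$ and $d$.

(b) $t_\gamma\lesssim\dot g\lesssim g$, $\ |\ddot g|\lesssim\dot g$, and $1/g\lesssim(\gamma^{-1}+|\omega|)^\mu$.

(c) There is a constant $C_1$ such that $t_\gamma\lesssim(\lambda/|\omega|)^{\alpha_0}f$ and $g\lesssim f$ for $|\omega|\ge C_1\lambda$, while $g\lesssim t_\gamma$ for $|\omega|\le\lambda/C_1$. Also, $N\gamma^\mu\lesssim1$.

(d) The function $\Phi(\omega)=\int t_\gamma(\eta)/g(\omega+\eta)\,d\eta$ satisfies $\Phi(\omega)\lesssim Ne^{W(\gamma|\omega|)}$ everywhere and $\Phi\lesssim1/f$ outside $\Omega$.

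(e) If $\Lambda_n/\lambda\to\infty$, then $\sup_{|\omega|\ge\Lambda_n}\bar g/f\le1+o(1)$.

*Proof.* (a) The first bound holds for $t_\gamma$ because $W$ is increasing and subadditive. If $\chi$ is a cutoff equal to 1 on the unit ball, then $t(\xi+\zeta)=\int t(\xi-y)\hat\chi(y+\zeta)\,dy$. By (A.5), $|t(\xi+\zeta)|\lesssim t(\xi)$ for $|\zeta|\le2$. Cauchy's estimate now gives the second bound for $t_\gamma$. Both bounds are preserved by convolution with a positive integrable function.

(b) Restrict the integral $\int\dot f_u(\eta)t_\gamma(\omega-\eta)\,d\eta$ to $|\eta|\le1$ and use (a) to get $t_\gamma\lesssim\dot g$. The next two bounds are inherited from $f_u$. For the last, restrict $\int t_\gamma(\eta)f_u(\omega-\eta)\,d\eta$ to $\Omega$.

(c) For a probability density $p$ and $0<\theta<1$,
$$(f_u*p)(\omega)\le\sup_{|\eta|\le\theta|\omega|}f_u(\omega-\eta)+u\sup_{|\eta|>\theta|\omega|}p(\eta).\tag{B.1}$$
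In particular, $g(\omega)\lesssim f(\omega)+t_\gamma(\omega/2)$.

Under (P), $t_\gamma\asymp(\lambda/|\omega|)^{\alpha_0}f$ outside $\Omega$, and $g\lesssim\gamma^d\lesssim t_\gamma$ on $\Omega$. These facts give the three spectral bounds. Also, $N\gamma^\mu=\gamma^{2\nu-d\nu/(\kappa-\nu)}\le1$.

Under (S), write $|\omega|=x\lambda$, so that $t_\gamma\asymp\gamma^{d+x^\beta}$. Because $\lambda\lesssim\gamma^{-2}$, we have $t_\gamma/f\lesssim x^\mu\gamma^{x^\beta-2\mu}\le x^\mu e^{-x^\beta/2}$ when $x^\beta\ge4\mu$. This gives the first two bounds. Splitting $\int f_u(\eta)t_\gamma(\omega-\eta)\,d\eta$ at $|\eta|=1/\gamma$ gives $g\lesssim t_\gamma+\gamma^\mu$, which is $\lesssim t_\gamma$ when $x^\beta\le2\nu$. The bound on $N\gamma^\mu$ is immediate.

(d) By (b) and (c), $t_\gamma/g\lesssim\min\{1,(\lambda/|\omega|)^{\alpha_0}\}$. Hence $\Phi(0)\lesssim N$, and (a) gives the first bound. The second follows from (b), because $\int|\xi|^\mu t(\xi)\,d\xi<\infty$.

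(e) Apply (B.1) with $p=t_\gamma*t_\gamma$, noting that $p(\eta)\lesssim t_\gamma(\eta/2)$. By (c), the supremum is at most $(1-\theta)^{-\mu}+o(1)$ for each $\theta$. ∎

By (A.1) and (A.2), for any finite set of locations,
$$\psi^*A\psi\le\int|\hat\psi|^2\Phi.\tag{B.2}$$
For locations in $D$, apply (A.1) to $\chi e_\omega$, where $\chi$ is a cutoff equal to 1 on $D$. With Lemma B.1(a), and then (A.2), this gives
$$e_\omega^*[p]^{-1}e_\omega\lesssim1/p(\omega)\quad(p=f,g,\bar g),\qquad e_\omega^*Ae_\omega\lesssim\Phi(\omega).\tag{B.3}$$

For $k=0,1,2$, let $B_k=\partial_u^kM^{-1}$, $A_k=B_k\circ T$, and $a_k=\mathbf 1'A_k\mathbf 1$. Thus
$$B_1=-M^{-1}\dot MM^{-1},\qquad B_2=2M^{-1}\dot MM^{-1}\dot MM^{-1}-M^{-1}\ddot MM^{-1}.$$
Lemma B.1(b) and (d) yield
$$\pm B_2\lesssim-B_1\lesssim M^{-1},\qquad\pm A_2\lesssim-A_1\lesssim A,\qquad|a_k|\lesssim N.\tag{B.4}$$
Finally, put $\tau_1=\operatorname{tr}(M^{-1}\dot M)$ and $\tau_2=\operatorname{tr}\{(M^{-1}\dot M)^2\}$.

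**Lemma B.2.** Each of $E\,\partial_u^kR$ $(k\le2)$, $\tau_1-a$, and $\tau_2+\dot a$ is $O(N\gamma+n^{1/3})$.

*Proof.* We first show that if $|p|\lesssim(1+|\omega|)^{-2}f$, then
$$\operatorname{tr}(A_k[p])-a_k\int p=\int p(\omega)(e_\omega^*A_ke_\omega-a_k)\,d\omega=O(N\gamma+n^{1/3}).\tag{B.5}$$
For $\omega\in\Omega$, Lemma B.1(a), (B.3), and (B.4) give
$$|e_\omega^*A_ke_\omega-a_k|=\Big|\int\{t_\gamma(\eta-\omega)-t_\gamma(\eta)\}\,e_\eta^*B_ke_\eta\,d\eta\Big|\lesssim N\gamma|\omega|.$$
So $\Omega$ contributes $O(N\gamma)$. Outside $\Omega$, the term $a_k$ contributes $O(N\gamma^2)$. For the other term, split the integral at $|\omega|=n^{1/3}$ and use $\Phi\lesssim1/f$ on the inner part. Its contribution is at most a multiple of
$$\int_{|\omega|\le n^{1/3}}(1+|\omega|)^{-2}d\omega+n^{-2/3}\operatorname{tr}(AK_u)\lesssim n^{1/3},$$
because $d\le3$ and $\operatorname{tr}(AK_u)=n$. This proves (B.5).

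Now $ER=\operatorname{tr}(A[f-f_u])-a\int(f-f_u)$. Differentiate this, and apply (B.5) with $p=f-f_u$, $\dot f_u$, and $\ddot f_u$. For the other claims, use $\tau_1=\operatorname{tr}(A[\dot f_u])$, $\tau_2=-\operatorname{tr}(A_1[\dot f_u])$, and $\int\dot f_u=1$. ∎

**Lemma B.3.** Let $F_k$ be the form $A_k-a_kV$, and put
$$I_k(u)=\iint_{\Omega^2}|F_k(e_\omega,e_\eta)|^2(1+|\omega|)^{-\mu}(1+|\eta|)^{-\mu}\,d\omega\,d\eta.$$
If $N=o(n)$, then $\operatorname{var}\partial_u^kR\lesssim I_k(u)+o(n)$ for $k\le2$, uniformly in $u$, $u_0$, and the locations.

*Proof.* Write $K=K_{u_0}$. Up to an additive constant, $\partial_u^kR$ is the form $F_k$ evaluated at $Z$, with $K^{-1}$ subtracted when $k=0$.

Call a nonnegative form $F$ *controlled* if $F(\psi,\psi)\lesssim\int|\hat\psi|^2/f$ whenever $\hat\psi$ vanishes on $\Omega$. Let $\mathcal W$ be the operator on $L^2(\Re^d)$ with kernel $f(\omega)^{1/2}F(e_\omega,e_\eta)f(\eta)^{1/2}$, and let $\Pi$ be multiplication by the indicator of $\Omega^c$. For controlled $F$, the Hilbert–Schmidt norm satisfies
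$$\|\Pi\mathcal W\|_{HS}^2\le\|\Pi\mathcal W\Pi\|\operatorname{tr}\mathcal W\lesssim EF(Z,Z).$$
Thus the part of the variance integral (A.4) outside $\Omega^2$ is $\lesssim EF(Z,Z)$. The same bound applies to any form $\tilde F$ with $\pm\tilde F\le F$, because $2\tilde F=(F+\tilde F)-(F-\tilde F)$.

The forms $A$, $K^{-1}$, and $NV$ are controlled. This follows from (B.2), (A.1), and $N\gamma^\mu\lesssim1$, respectively. So, outside $\Omega^2$, the form $a_kV$ contributes $O(N)$. By (B.4), $A_1$ and $A_2$ contribute at most a multiple of $-\operatorname{tr}(A_1K)\lesssim\tau_1=o(n)$.

To treat $A-K^{-1}$, let $G=[\max(\bar g,f)]$. Then $K^{-1}\ge G^{-1}$, and (A.3) gives $A\ge[\bar g]^{-1}\ge G^{-1}$. Hence $\pm(A-K^{-1})$ is dominated by the controlled form $A+K^{-1}-2G^{-1}$. The expectation of this form is
$$\{\operatorname{tr}(AK)-n\}+2\operatorname{tr}\{G^{-1}(G-K)\}.$$
The first term is $O(N+n^{1/3})$ by (B.5). For the second, choose $\Lambda$ with $\Lambda/\lambda\to\infty$ and $\Lambda^d=o(n)$. By (B.3) and Lemma B.1(e),
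$$\operatorname{tr}\{G^{-1}(G-K)\}\le\int(\bar g-f)_+\,e_\omega^*[\bar g]^{-1}e_\omega\,d\omega\lesssim\Lambda^d+n\sup_{|\omega|>\Lambda}(1-f/\bar g)_+=o(n).$$

It remains to bound the contribution of $K^{-1}$ on $\Omega^2$. By the Cauchy–Schwarz inequality and (B.3), $\int|e_\omega^*K^{-1}e_\eta|^2f(\eta)\,d\eta=e_\omega^*K^{-1}e_\omega\lesssim1/f(\omega)$. This contribution is therefore $O(|\Omega|)=O(N)$. ∎

### Proof of Theorem 1

On $\Omega^2$ we have $|F_0(e_\omega,e_\eta)|\lesssim N$ by (B.3), so $I_0\lesssim N^2$. Lemmas B.2 and B.3 then give $E\{Q(u)-Q_0\}^2\lesssim N^2+o(n)$. Because $A_1\le0$, the function $Q$ is monotone, and the supremum over $U$ is attained at an endpoint. This proves the bound, and the limit distribution follows from that of $\tilde c$.

If $N=o(\sqrt n)$, then $E\{\hat c(u)-1\}^2=O(1/n)$. The fourth moment of a quadratic polynomial in Gaussian variables is at most a universal constant times the square of its second moment. The Borel–Cantelli lemma, applied at both endpoints of $U$, gives almost sure convergence. ∎

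### Proof of Lemma 1

For real $\zeta$, let $\Delta=\operatorname{diag}(e^{\zeta\cdot s_i})$. Then $\Delta M\Delta^{-1}=[g(\cdot+i\zeta)]$. By Lemma B.1(a), $|g(\omega+i\zeta)-g(\omega)|\le g(\omega)/2$ when $|\zeta|=1/(C\gamma)$ and $C$ is large. The Cauchy–Schwarz inequality gives
$$\|M^{-1/2}\Delta M\Delta^{-1}M^{-1/2}-I\|\le1/2.$$
Inverting, we obtain $\|M^{1/2}\Delta M^{-1}\Delta^{-1}M^{1/2}\|\le2$. Hence
$$e^{\zeta\cdot(s_i-s_l)}|(M^{-1})_{il}|\le2\{(M^{-1})_{ii}(M^{-1})_{ll}\}^{1/2}.$$
Take $\zeta$ in the direction of $s_i-s_l$. ∎

We use Lemma 1 in the following form.

**Lemma B.4.** Let $\gamma\ge n^{-C_0}$ and $r=C_2\gamma\log n$, with $C_2$ sufficiently large. Let $S\subset\Re^d$ be any finite set whose points are at least $n^{-C_0}$ apart. Suppose that $S_1\subset S$ contains $s_i$, $s_l$, and every point of $S$ within $r/2$ of $s_l$. Then the $(i,l)$ entries of $B_k$, $k\le2$, computed from $S$ and from $S_1$ differ by $O(n^{-4})$.

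*Proof.* Apply (A.1) to the function $\chi_0\{n^{C_0}(x-s)\}/\chi_0(0)$, for $s\in S$. With Lemma B.1(b), this shows that the diagonal entries of $M^{-1}$ are $O(n^{2\nu C_0})$. So $M$, $\dot M$, $\ddot M$, and $M^{-1}$ have entries $O(n^Ce^{-x/(C\gamma)})$ at distance $x$, for some $C$. The same holds for every subset of $S$. Because $S$ is separated, bounds of this form are preserved under products, with a larger $C$. They therefore hold for $B_k$.

Partitioning $S$ into $S_1$ and its complement gives
$$M_{11}^{-1}-(M^{-1})_{11}=M_{11}^{-1}M_{12}(M^{-1})_{21}.$$
Differentiate this $k$ times. In each term, column $l$ of the last factor has entries $O(n^Ce^{-r/(2C\gamma)})$. The other factors have polynomially bounded absolute row sums. Now choose $C_2$ large. ∎

### Proof of Theorem 2

Condition (C1) forces $h\gtrsim n^{-1/d}$, so (C2) gives $\gamma^{-d}\le N=o(n)$. It also gives $r\to0$. We may take $C_0\ge2$, so that $n^{-C_0}\le\min(h,\gamma)$ for large $n$. The main task is to show that
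$$\int_UI_k(u)\,du=O_p(N^2\epsilon_n^2).\tag{B.6}$$

*Step 1: Partition at the scale of the taper.* Choose $\delta\in[\gamma/2,\gamma]$, taking it to be a multiple of the cell side for a grid design. Let $x_j=\delta j$ for $j\in\mathbb Z^d$. Let $\chi$ be the cutoff formed from $[-1/2,1/2]^d$, and let $\tilde\chi$ be a cutoff equal to 1 on $\{|x|\le6\}$. Put $\chi_j(x)=\chi\{(x-x_j)/\delta\}$, and define $\tilde\chi_j$ similarly.

Then $\sum_j\chi_j=1$, the function $\chi_j$ vanishes beyond distance $2\gamma$ from $x_j$, and $\tilde\chi_j=1$ within $3\gamma$ of $x_j$. The form $F_k$ links only points less than $\gamma$ apart, so
$$F_k(e_\omega,e_\eta)=\sum_je^{i(\eta-\omega)\cdot x_j}\,Y_j(\delta\omega,\delta\eta),$$
where
$$Y_j(\xi_1,\xi_2)=F_k\big(\chi_je^{i\xi_1\cdot(x-x_j)/\delta},\ \tilde\chi_je^{i\xi_2\cdot(x-x_j)/\delta}\big).$$
Only $O(\delta^{-d})$ of the $Y_j$ are nonzero, and each extends to an entire function. The Cauchy–Schwarz inequality, (B.2), (B.4), Lemma B.1(d), and (A.5) give $|Y_j|\lesssim N\delta^d$ on the polydisc of radius 2. Its Taylor coefficients of degree $\ell$ are therefore $O(2^{-\ell}N\delta^d)$.

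Consider one monomial of degree $\ell\ge1$, with coefficients $y_j$, on the part of $\Omega^2$ where $|\eta|\le|\omega|$. There the monomial is at most $\gamma|\omega|$ in modulus, and
$$\gamma^2|\omega|^2(1+|\omega|)^{-\mu}\lesssim\gamma^2+\gamma^d.$$
Because $\Omega\subset[-\pi/\delta,\pi/\delta]^d$, Parseval's identity gives, for each $\eta$,
$$\int_\Omega\Big|\sum_jy_je^{i(\eta-\omega)\cdot x_j}\Big|^2d\omega\le(2\pi/\delta)^d\sum_j|y_j|^2\lesssim4^{-\ell}N^2.$$
The part where $|\omega|\le|\eta|$ is treated symmetrically. By Minkowski's inequality, all nonconstant monomials together contribute $O\{N(\gamma+\gamma^{d/2})\}$ to $I_k^{1/2}$.

*Step 2: The constant terms.* We have $Y_j(0,0)=X_j-a_kv_j$, where
$$X_j=\chi_j'A_k\tilde\chi_j,\qquad v_j=|D|^{-1}\int_D\chi_j.$$
Here $\sum_jX_j=a_k$ and $\sum_jv_j=1$. As in Step 1, $|X_j|\lesssim N\delta^d$ for any finite set of locations.

Call $j$ *interior* if the ball of radius $r$ about $x_j$ lies in $D$. For such $j$, $v_j=\delta^d/|D|$. By the convexity of $D$, only $O(r\delta^{-d})$ other indices contribute. For any number $\bar x=O(N\delta^d)$, put
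$$H(y)=\sum_{j\text{ interior}}(X_j-\bar x)e^{iy\cdot x_j}.$$
Then
$$\sum_j(X_j-\bar x|D|\delta^{-d}v_j)e^{iy\cdot x_j}=H(y)+O(Nr).$$
Taking $y=0$ gives
$$a_k=\bar x|D|\delta^{-d}+H(0)+O(Nr).\tag{B.7}$$
Combining the last two displays with Step 1 yields
$$I_k\lesssim N^2(r^2+\gamma^d)+|H(0)|^2+\iint|H(\eta-\omega)|^2(1+|\omega|)^{-\mu}(1+|\eta|)^{-\mu}\,d\omega\,d\eta.\tag{B.8}$$

*Step 3: Comparison with continuous observation.* We show that on the event in (C1), every interior $j$ satisfies
$$|X_j-\bar x|\lesssim N\delta^d(\lambda h)^q+n^{-2},\qquad\text{where }\ \bar x=\Big(\frac\delta{2\pi}\Big)^d\int t_\gamma\,\partial_u^k(1/g).\tag{B.9}$$

Let $\mathcal H$ be the Hilbert space with inner product $\langle\psi_1,\psi_2\rangle=\int\overline{\hat\psi_1}\hat\psi_2/g$. Let $P^\perp$ be the orthogonal projection onto the functions that vanish at the locations, and let $P=I-P^\perp$. Then $P\psi$ has Fourier transform $g(\omega)\,e_\omega^*M^{-1}\psi$. Let $J_1$ and $J_2$ be the bounded Fourier multipliers $\dot g/g$ and $\ddot g/g$. The values of $J_1P\psi$ and $J_2P\psi$ at the locations are $\dot MM^{-1}\psi$ and $\ddot MM^{-1}\psi$. Hence $\psi_1^*B_k\psi_2=\langle\psi_1,\mathcal B_k(P)\psi_2\rangle$, where
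$$\mathcal B_0(P)=P,\qquad\mathcal B_1(P)=-PJ_1P,\qquad\mathcal B_2(P)=2PJ_1PJ_1P-PJ_2P.$$
By (A.2),
$$X_j=\int t_\gamma(\eta)\,\langle\chi_je_\eta,\ \mathcal B_k(P)\tilde\chi_je_\eta\rangle\,d\eta.\tag{B.10}$$

If $P$ is replaced by $I$, then (B.10) equals $\bar x$. To see this, note that $\overline{\hat\chi_j}\,\hat{\tilde\chi}_j$ is the transform of $x\mapsto(2\pi)^{-d}\int\chi_j(z)\tilde\chi_j(z+x)\,dz$. This function equals $(\delta/2\pi)^d$ for $|x|\le\gamma$. The convolution of its transform with $t_\gamma$ is therefore $(\delta/2\pi)^dt_\gamma$.

Now add to the locations all points of $h\mathbb Z^d$ at distance at least $h$ from $D$. By Lemma B.4, adding any finite number of them changes $X_j$ by $O(n^{-2})$. The corresponding projections converge strongly, and the integrand in (B.10) is $O(\delta^dt_\gamma/g)$. So (B.10) holds up to $O(n^{-2})$ for the projection $P$ of the whole enlarged set. This set has a point within $O(h)$ of every point of $\Re^d$.

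Any $\psi\in\mathcal H$ vanishing on the enlarged set satisfies
$$\int|\hat\psi|^2\lesssim h^\mu\int|\omega|^\mu|\hat\psi|^2.\tag{B.11}$$
This is a form of the scattered zeros inequality (Narcowich, Ward, and Wendland 2005), and it has a short proof. Rescale so that every unit lattice cube contains a zero. Split $\psi=\psi_1+\psi_2$ into frequencies below and above $\theta\le1$. On each cube, $|\psi_1|\le\sup|\psi_2|+\sqrt d\sup|\nabla\psi_1|$. Because $\mu>d$, the Sobolev embedding summed over cubes gives
$$\int|\psi_1|^2\le C_\theta\int|\omega|^\mu|\hat\psi|^2+C\theta^2\int|\psi_1|^2.$$
Taking $\theta$ small bounds $\psi_1$, and the bound for $\psi_2$ is immediate.

By Lemma B.1(c), $|\omega|^\mu\lesssim\lambda^\mu+1/g$. Since $\lambda h\to0$, (B.11) gives $\int|\hat\psi|^2(g^{-1}+h^{-\mu})\lesssim\|\psi\|^2$ on the range of $P^\perp$. A duality argument in the manner of Schaback (1999) now applies: the Cauchy–Schwarz inequality with this weight shows that every $\psi\in\mathcal H$ satisfies
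$$\|P^\perp\psi\|^2\lesssim\int|\hat\psi|^2w,\qquad w=g^{-1}\min(1,h^\mu/g).\tag{B.12}$$

Substitute $P=I-P^\perp$ and expand $\mathcal B_k(P)-\mathcal B_k(I)$. Because $P^\perp$ is idempotent, each term has the form $JP^\perp OP^\perp\tilde J$, with bounded multipliers $J,\tilde J$ and a bounded operator $O$. Apply (B.12) on both sides of the inner product in (B.10). Using $w(\eta+y)\lesssim e^{2W(\gamma|y|)}w(\eta)$ and (A.5), we find that $|X_j-\bar x|\lesssim\delta^d\int t_\gamma w+n^{-2}$. Finally, since $q\le\mu$ and $\alpha_0>d+q$,
$$\int t_\gamma w\lesssim\int\min\{1,(\lambda/|\eta|)^{\alpha_0}\}\,\{h(\lambda+|\eta|)\}^q\,d\eta\lesssim N(\lambda h)^q.$$
This proves (B.9).

Thus $\sup|H|\lesssim N(\lambda h)^q+n^{-1}$, and (B.8) gives (B.6) for general designs. For all designs, (B.7) gives, uniformly on $U$,
$$a=\frac{|D|}{(2\pi)^d}\int\frac{t_\gamma}g+o(N),\qquad-\dot a=\frac{|D|}{(2\pi)^d}\int\frac{t_\gamma\dot g}{g^2}+o(N).$$
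By Lemma B.1(b) and (c), both integrands are positive and are bounded away from 0 on $\{|\omega|\le\lambda/C_1\}$. With (B.4), this shows that $a\asymp-\dot a\asymp N$.

*Step 4: Uniform designs.* For interior $j$, let $X_j^\circ$ be $X_j$ computed from only the locations within $r$ of $x_j$. Then $|X_j^\circ|\lesssim N\delta^d$ always. On the event in (C1), $X_j^\circ=X_j+O(n^{-2})$ by Lemma B.4. The $X_j^\circ$ have a common distribution by translation invariance, and we now take $\bar x$ to be their mean.

Suppose that $|x_j-x_l|>3r$. For a grid design, $X_j^\circ$ and $X_l^\circ$ are independent. For independent uniform locations, their correlation is $O(r^d)$, as follows. Record each location only if it falls in the first ball, and separately only if it falls in the second. If each ball has probability $p_r$, the two records of one location have maximal correlation at most $p_r/(1-p_r)$, by the Cauchy–Schwarz inequality. The maximal correlation for $n$ iid pairs equals that for one pair (Witsenhausen 1975).

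In both cases, for every $y$,
$$E\Big|\sum_{j\text{ interior}}(X_j^\circ-\bar x)e^{iy\cdot x_j}\Big|^2\lesssim(N\delta^d)^2\{\delta^{-d}(r/\delta)^d+\delta^{-2d}r^d\}\lesssim N^2r^d.$$
Integrating (B.8) over $U$ and applying Markov's inequality proves (B.6).

*Step 5: Conclusion.* We have $\sup_U(R^2+\dot R^2)\lesssim\int_U(R^2+\dot R^2+\ddot R^2)\,du$. Note that $I_k$ does not depend on $u_0$. Lemmas B.2 and B.3, (B.6), and (C2) therefore give
$$\sup_{u_0\in U}E\Big\{\sup_U(R^2+\dot R^2)\ \Big|\ s_1,\dots,s_n\Big\}=o_p(n).\tag{B.13}$$
This completes the proof. ∎

### Proof of Corollary 1

By Theorem 2, $Q(u)-n=a(u)(V-u)+O_p(\sqrt n)$, and $a(u)/\sqrt n\to\infty$ in probability. By the Karhunen–Loève expansion, $V$ is a nontrivial sum of nonnegative multiples of independent $\chi^2_1$ variables. It therefore has a continuous distribution on $(0,\infty)$, and $V\ne u$ almost surely. ∎

### Proof of Theorem 3

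Maximizing the profile of (1) is equivalent to minimizing $n\log Q+\log|M|$. The derivative of this criterion has the sign of $\Psi(u)=\dot Q+\tau_1Q/n$. Substituting (2) gives the identity
$$\Psi(u)=\Big(-\dot a-\frac{a\tau_1}n\Big)(u-V)+(\tau_1-a)+\dot R+\frac{\tau_1}n(Q_0-n+R).$$
By Lemma B.2 and (C2), $\tau_1-a=o(\sqrt n)$ and $\tau_1\lesssim N=o(n)$. Also, $Q_0-n=O_p(\sqrt n)$. Theorem 2 now gives
$$\Psi(u)=b(u)(u-V)+o_p(\sqrt n)\tag{B.14}$$
uniformly on $U$, where $b\asymp N\gtrsim\sqrt n$ with probability tending to 1.

Take $U=[2^{-j},2^j]$, and consider the event that $V$ is interior to $U$. On this event, with probability tending to 1, $\Psi$ is negative at the left endpoint and positive at the right. The search then stops by step $j$, at a point $\hat u\in U$ with $\Psi(\hat u)=0$. By (B.14), $N|\hat u-V|=o_p(\sqrt n)$. Hence $\hat u\to V$, and (2) gives $Q(\hat u)=Q_0+o_p(\sqrt n)$.

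The probability of this event tends to 1 as $j\to\infty$, so these conclusions hold unconditionally. Finally, $\hat\sigma^2=\hat c\hat u\to V$ in probability. ∎

### Proof of Theorem 4

The components of $\mathbf G$ are $-n/(2c)+Q/(2c^2)$ and $-\tau_1/2-\dot Q/(2c)$. The entries of $\mathbf H$ are $H_{cc}=n/(2c^2)$, $H_{cu}=\tau_1/(2c)$, and $H_{uu}=\tau_2/2$. Computing the first component of $\mathbf H^{-1}\mathbf G$ gives
$$v(c,u)=\frac{c^2\operatorname{var}\{Q(u)+(\tau_1/\tau_2)\dot Q(u)\}}{(n-\tau_1^2/\tau_2)^2},$$
where the variance is taken with $c_0=1$ and $u_0=u$.

By Lemma B.2 and Theorem 2, $\tau_1/\tau_2=O_p(1)$ and $a+(\tau_1/\tau_2)\dot a=o_p(\sqrt n)$, uniformly on $U$. The denominator is thus $n^2\{1+o_p(1)\}$. Up to an additive constant, the variable in the numerator is
$$Q_0+\{a+(\tau_1/\tau_2)\dot a\}V+R+(\tau_1/\tau_2)\dot R.$$
By (B.13), its variance is $2n+o_p(n)$, uniformly on $U$. The result follows because $\hat c\to1$ in probability and $\log\hat u=O_p(1)$. ∎

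### Proof of Theorem 5

The quantities $Q$, $\dot Q$, and $\tau_1$ involve only those entries $(i,l)$ of $B_0$ and $B_1$ with $|s_i-s_l|<\gamma$. For each $l$, compute these entries from the locations within $r$ of $s_l$, which can be found by binning. This takes $O(n\bar m^3)$ operations for each value of $u$. By Lemma B.4, the resulting errors in $Q$ and $\Psi$ are $o_p(1)$, uniformly on $U$. The computed versions therefore also satisfy (2) and (B.14).

Widen the interval $[2^{-j},2^j]$ until the computed $\Psi$ is negative at the left endpoint and positive at the right. This takes $O_p(1)$ steps. Then bisect, preserving these signs weakly, until the endpoints $u_-<u_+$ are within $1/n$ of each other. This takes $O_p(\log n)$ steps.

By (B.14), $N(u_--V)\le o_p(\sqrt n)$ and $N(V-u_+)\le o_p(\sqrt n)$. Hence $N|u_--V|=o_p(\sqrt n)$. The proof of Theorem 3 now applies with $u_-$ in place of $\hat u$. ∎

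## REFERENCES

Ando, T. (1979), "Concavity of Certain Maps on Positive Definite Matrices and Applications to Hadamard Products," *Linear Algebra and Its Applications*, 26, 203–241.

Bachoc, F., Bevilacqua, M., and Velandia, D. (2019), "Composite Likelihood Estimation for a Gaussian Process Under Fixed Domain Asymptotics," *Journal of Multivariate Analysis*, 174, 104534.

Castruccio, S. (2026), "Efficient Estimation for Gaussian Fields Under Infill Asymptotics: A Unified Theory," arXiv:2612.19977.

Combes, J. M., and Thomas, L. (1973), "Asymptotic Behaviour of Eigenfunctions for Multiparticle Schrödinger Operators," *Communications in Mathematical Physics*, 34, 251–270.

Demko, S., Moss, W. F., and Smith, P. W. (1984), "Decay Rates for Inverses of Band Matrices," *Mathematics of Computation*, 43, 491–499.

Du, J., Zhang, H., and Mandrekar, V. S. (2009), "Fixed-Domain Asymptotic Properties of Tapered Maximum Likelihood Estimators," *The Annals of Statistics*, 37, 3330–3361.

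Furrer, R., Bachoc, F., and Du, J. (2016), "Asymptotic Properties of Multivariate Tapering for Estimation and Prediction," *Journal of Multivariate Analysis*, 149, 177–191.

Heyde, C. C. (1997), *Quasi-Likelihood and Its Application*, New York: Springer.

Hörmander, L. (1983), *The Analysis of Linear Partial Differential Operators I*, Berlin: Springer.

Kang, M., Schäfer, F., Guinness, J., and Katzfuss, M. (2024), "Asymptotic Properties of Vecchia Approximation for Gaussian Processes," arXiv:2401.15813.

Kaufman, C. G., Schervish, M. J., and Nychka, D. W. (2008), "Covariance Tapering for Likelihood-Based Estimation in Large Spatial Data Sets," *Journal of the American Statistical Association*, 103, 1545–1555.

Kaufman, C. G., and Shaby, B. A. (2013), "The Role of the Range Parameter for Estimation and Prediction in Geostatistics," *Biometrika*, 100, 473–484.

Narcowich, F. J., Ward, J. D., and Wendland, H. (2005), "Sobolev Bounds on Functions With Scattered Zeros, With Applications to Radial Basis Function Surface Fitting," *Mathematics of Computation*, 74, 743–763.

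Schaback, R. (1999), "Improved Error Bounds for Scattered Data Interpolation by Radial Basis Functions," *Mathematics of Computation*, 68, 201–216.

Shaby, B., and Ruppert, D. (2012), "Tapered Covariance: Bayesian Estimation and Asymptotics," *Journal of Computational and Graphical Statistics*, 21, 433–452.

Stein, M. L. (2013), "Statistical Properties of Covariance Tapers," *Journal of Computational and Graphical Statistics*, 22, 866–885.

Wang, D., and Loh, W.-L. (2011), "On Fixed-Domain Asymptotics and Covariance Tapering in Gaussian Random Field Models," *Electronic Journal of Statistics*, 5, 238–269.

Wendland, H. (1998), "Error Estimates for Interpolation by Compactly Supported Radial Basis Functions of Minimal Degree," *Journal of Approximation Theory*, 93, 258–272.

Witsenhausen, H. S. (1975), "On Sequences of Pairs of Dependent Random Variables," *SIAM Journal on Applied Mathematics*, 28, 100–113.

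Zhang, H. (2004), "Inconsistent Estimation and Asymptotically Equal Interpolations in Model-Based Geostatistics," *Journal of the American Statistical Association*, 99, 250–261.
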